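# Circulant Noise and the Limits of Linear Codes on Real Gaussian Broadcast Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real $k$-receiver Gaussian broadcast channel with noiseless feedback and correlated unit-variance noises is studied. For the rank-two circulant covariance $\cos(2\pi(j-l)/k)$ with $k\ge3$ odd, a nonlinear code gives every receiver half of the point-to-point capacity at every power $P$. Its sum rate $(k/4)\log(1+P)$ is within $3.2/k$ nats of the sum capacity, uniformly in $P$, so the pre-log is $k/2$. In contrast, no linear-feedback code has a sum rate above $\operatorname{arcsinh}(P/2)$, whatever the number of receivers and their noise correlation. The LQG code of Ardestanizadeh, Minero, and Franceschetti attains this bound with two anti-correlated receivers. For every nonsingular covariance, that code is also sum-rate optimal among linear-feedback codes up to $O(P^3)$ as $P\to0$. Finally, for $2\le r\le k-2$, the largest pre-log over real covariances of rank $r$ is $(k-r+2)/2$, and not the value $k-r+1$ that complex covariances attain.

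## I. Introduction

A sender with average power $P$ transmits independent messages to $k$ receivers over a real additive white Gaussian noise broadcast channel (AWGN-BC), and observes all past outputs. The noises have unit variance and covariance matrix $K_z$. Without feedback the sum capacity is $\frac12\log(1+P)$. Feedback can increase it [2], by an amount that depends on $K_z$.

Ardestanizadeh, Minero, and Franceschetti [1] derived a linear code for this channel from linear quadratic Gaussian (LQG) control. They showed that the pre-log is at most $k-r+1$ when $K_z$ has rank $r$. To meet this bound they used the rank-one circulant matrix with entries $e^{2\pi\sqrt{-1}(j-l)/k}$. For $k\ge3$ this matrix is not real, and the associated complex channel is not a pair of uses of a real one (see [3, Sec. III]). In this paper we ask what remains of that example over the reals, and how far any linear code can improve on the LQG code.

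First, we study the real part of the example, the matrix with entries $\cos(2\pi(j-l)/k)$. It describes one interferer that reaches the receivers with equally spaced phases. For odd $k\ge3$ we construct a code, called the *midpoint code*, with sum rate $(k/4)\log(1+P)$. The gap to the sum capacity is below $3.2/k$ nats at every power. The code uses the fact that one real channel use can imitate any Galois conjugate of the channel over a finite field. For even $k$ we obtain only a sum rate of order $(k/\log k)\log(1+P)$.

Next, we show that linear codes cannot approach these rates when $k$ is large. For every $k$ and every real $K_z$ with unit diagonal, a linear-feedback code with sum rate $R$ needs power $P\ge2\sinh R$. This is exactly the power of the LQG code for two anti-correlated receivers. The same argument gives the best linear sum rate to second order in $P$ for every nonsingular $K_z$. We then combine the midpoint code with the cut-set bound to find the largest pre-log at rank $r$, for $2\le r\le k-2$.

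We close with related work. Wigger and Gastpar [4] found pre-log two for anti-correlated noises. They also stated, without proof, that more receivers cannot raise it, and that it is one unless two noises are perfectly correlated or anti-correlated. Gastpar, Lapidoth, Steinberg, and Wigger [3] later determined the pre-log at rank one, where exceeding two requires unequal variances. Theorem 1 below contradicts both statements of [4] with equal variances. Theorem 2 shows that the limit of two does hold for linear codes with equal variances.

Belhadj Amor, Steinberg, and Wigger [5] proved that the LQG code is the best linear code for independent noises of equal variance. They used a duality with the multiple access channel, together with the converse in [6]. The duality was extended to two correlated noises in [7]. Linear codes were already known to be insufficient for a common message [8].

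Our converse follows [5]–[7] and uses the dependence balance of Hekstra and Willems [9]. Its new step reduces $k$ receivers to two through Tsirelson's representation of correlation matrices [10]. Our code borrows three ideas: resolving private uncertainties with a common message [11], [12], treating rationally independent numbers as separate dimensions [13], and mapping a Gaussian channel to a finite field [14].

Section II gives the definitions. Section III treats a single channel use, and Section IV builds the midpoint code from it. Section V bounds the power gain of linear codes, Section VI treats the pre-log at rank $r$, and Section VII concludes.

## II. Definitions

At time $i$, receiver $j$ observes
$$Y_{ji}=X_i+Z_{ji}.$$
The noise vectors $\mathbf Z_i\sim\mathrm N(0,K_z)$ are i.i.d. and independent of the messages. Throughout, $K_z$ is a *correlation matrix*: real, positive semidefinite, and with unit diagonal. If it has rank $r$, we write $Z_{ji}=\mathbf g_j^T\mathbf W_i$, with unit vectors $\mathbf g_j\in\mathbb R^r$ and $\mathbf W_i\sim\mathrm N(0,I_r)$.

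The messages $\mathbf M=(M_j)_j$ are independent and uniform. The input $X_i$ is a function of $\mathbf M$ and $\mathbf Y^{i-1}$, so the sender knows all past noises. Receiver $j$ decodes $M_j$ from $Y_j^n$. Rates are achievable under power $P$ if the error probability vanishes and $\limsup_n\frac1n\sum_i\mathsf EX_i^2\le P$. Logarithms are natural, and $C_0(P)=\frac12\log(1+P)$. The sum capacity is $C(P,K_z)$, and the pre-log is
$$\gamma(K_z)=\limsup_{P\to\infty}\,C(P,K_z)/C_0(P).$$

**Definition 1** ([5]). A code is a *linear-feedback code* if each $X_i$ is an arbitrary function of $\mathbf M$ plus a fixed linear function of $\mathbf Y^{i-1}$. The decoders are arbitrary. The supremum of the sum rates of such codes is $C_{\rm lin}(P,K_z)$.

The LQG code belongs to this class, including its complex form run over pairs of real channel uses. By [1, Theorem 1], for distinct complex $a_j$ with $|a_j|>1$, it achieves all rates below $\log|a_j|$ with power
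$$\operatorname{tr}(GK_z),\qquad\text{where}\quad (G^{-1})_{jl}=\frac1{a_j\bar a_l-1}.\tag{1}$$
The expression for $G^{-1}$ follows by writing the Riccati equation of [1] as $AG^{-1}A^*=G^{-1}+\mathbf1\mathbf1^T$, with $A=\operatorname{diag}(a_j)$.

We also need the usual cut-set bound.

**Lemma 1.** If the submatrix $K_{\mathcal S}$ of $K_z$ indexed by a set $\mathcal S$ of receivers is nonsingular, then achievable rates satisfy
$$\sum_{j\in\mathcal S}R_j\le C_0(P\,\mathbf1^TK_{\mathcal S}^{-1}\mathbf1).$$

*Proof.* We have $h(\mathbf Y_{\mathcal S,i}\mid\mathbf M,\mathbf Y_{\mathcal S}^{i-1})\ge h(\mathbf Y_{\mathcal S,i}\mid\mathbf M,\mathbf Y^{i-1})=h(\mathbf Z_{\mathcal S,i})$. Also $\operatorname{Cov}(\mathbf Y_{\mathcal S,i})\preceq K_{\mathcal S}+\mathsf EX_i^2\,\mathbf1\mathbf1^T$. Apply Fano's inequality, the Gaussian entropy bound, and the concavity of $C_0$. ∎

## III. Finite-Field Approach: One Channel Use

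In this section and the next, $k\ge3$, the receivers are numbered $0,\dots,k-1$, and $K_z=K_k^\circ$, where
$$(K_k^\circ)_{jl}=\cos\frac{2\pi(j-l)}k.$$
Thus $Z_j=W_1\cos(2\pi j/k)+W_2\sin(2\pi j/k)$, which is a linear combination of $\zeta^j$ and $\zeta^{-j}$ for $\zeta=e^{2\pi\sqrt{-1}/k}$.

The following lemma replaces $\zeta$ by *any* element of order $k$ in a prime field $\mathbb F_p$. The cost is a correction whose size does not grow with $p$.

**Lemma 2.** There is a finite set $\mathcal E$, depending only on $k$, with the following property. Let $P>0$, let $p\equiv1\pmod k$ be prime, and let $\omega\in\mathbb F_p$ have multiplicative order $k$. For each $x\in\mathbb F_p$ the sender can transmit an input $X\in[0,\sqrt P]$ and then compute a correction $e\in\mathcal E$ from the feedback. From $Y_j$ and $e$, receiver $j$ can compute
$$y_j=x+z\omega^j+z'\omega^{-j}\in\mathbb F_p,\tag{2}$$
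where $z,z'\in\mathbb F_p$ do not depend on $j$ and are known to the sender.

*Proof.* The number $\eta=\zeta+\zeta^{-1}$ is a real algebraic integer. Let $\mu$ be its minimal polynomial, of degree $\delta$, and put $\boldsymbol\theta=(1,\eta,\dots,\eta^{\delta-1})^T$. The integer companion matrix $A$ of $\mu$ satisfies $A\boldsymbol\theta=\eta\boldsymbol\theta$.

The noises obey $Z_{j+1}=\eta Z_j-Z_{j-1}$. Hence
$$Z_j=\alpha_j(\eta)Z_0+\alpha_j'(\eta)Z_1,$$
where $\alpha_j,\alpha'_j\in\mathbb Z[t]$ solve the recursion $w_{j+1}=tw_j-w_{j-1}$ with initial values $(1,0)$ and $(0,1)$, respectively.

For a constant $T>0$ chosen below, define $\mathbf q(y)=\lfloor Ty\boldsymbol\theta\rfloor\in\mathbb Z^\delta$, rounding each coordinate. Put
$$\mathbf e_j=\mathbf q(Y_j)-\mathbf q(X)-\alpha_j(A)\mathbf q(Z_0)-\alpha'_j(A)\mathbf q(Z_1).\tag{3}$$
Without rounding the right side would vanish, because $A\boldsymbol\theta=\eta\boldsymbol\theta$. So $\mathbf e_j$ is an integer vector with
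$$\|\mathbf e_j\|_\infty\le2+\|\alpha_j(A)\|_\infty+\|\alpha_j'(A)\|_\infty.$$
Thus $e=(\mathbf e_j)_j$ lies in a finite set that depends only on $k$.

Since $\omega$ is a root of the $k$-th cyclotomic polynomial modulo $p$, the rule $\zeta\mapsto\omega$ defines a ring homomorphism $\mathbb Z[\zeta]\to\mathbb F_p$. It sends $\eta$ to $\tau=\omega+\omega^{-1}$, so $\mu(\tau)=0$. There is therefore a nonzero row vector $\mathbf f\in\mathbb F_p^\delta$ with $\mathbf fA=\tau\mathbf f$. Receiver $j$ computes
$$y_j=\mathbf f\,(\mathbf q(Y_j)-\mathbf e_j)=\mathbf f\mathbf q(X)+\alpha_j(\tau)\,\mathbf f\mathbf q(Z_0)+\alpha_j'(\tau)\,\mathbf f\mathbf q(Z_1).$$
As a sequence in $j$, the sum of the last two terms solves $w_{j+1}=\tau w_j-w_{j-1}$. The characteristic roots $\omega$ and $\omega^{-1}$ are distinct, so this sum has the form $z\omega^j+z'\omega^{-j}$.

It remains to arrange that $\mathbf f\mathbf q(X)=x$. The entries of $\boldsymbol\theta$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the ray $\{s\boldsymbol\theta:s\ge0\}$ is dense modulo $p\mathbb Z^\delta$. Hence $\lfloor s\boldsymbol\theta\rfloor\bmod p$ takes every value in $\mathbb F_p^\delta$ as $s$ ranges over some bounded interval $[0,s_0]$. Take $T=s_0/\sqrt P$. ∎

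Lemma 2 alone delivers no information, since the unknown $z$ and $z'$ mask $x$. It lets the sender trade one symbol for two others. The code below arranges for these two to merge with symbols that must be sent anyway.

## IV. Midpoint Code: Circulant Noises

### A. Code design

Call a set $\mathcal B\subseteq\mathbb Z_k$ *generating* if all of $\mathbb Z_k$ is obtained from it by repeating the following step: adjoin an element $b$ such that $b-a$ and $b+a$ are already present, for some unit $a$ of $\mathbb Z_k$.

Fix a generating set of size $m$. Order $\mathbb Z_k$ as $b_1,\dots,b_k$, starting with $\mathcal B$, so that for each $\ell>m$ there is a unit $a_\ell$ with
$$b_\ell\pm a_\ell\in\{b_1,\dots,b_{\ell-1}\}.\tag{4}$$
Fix also a prime $p\equiv1\pmod k$ and an element $\omega\in\mathbb F_p$ of order $k$. Call the vector $(\omega^{bj})_j\in\mathbb F_p^k$ the *mode* $b$, and let $\mathcal V_\ell$ be the span of the modes $b_1,\dots,b_\ell$. The $k$ modes form a basis, so $\mathcal V_k=\mathbb F_p^k$.

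One *frame* of the code carries a symbol $M_j\in\mathbb F_p$ to each receiver.

1. *Encoder.* The initial state is $\mathbf S^{(k)}=(M_j)_j$. For $\ell=k,k-1,\dots,m+1$, let $x$ be the coefficient of mode $b_\ell$ in $\mathbf S^{(\ell)}$. Send $x$ by Lemma 2 with the root $\omega^{a_\ell}$, which also has order $k$. With $y_j^{(\ell)}$ denoting the resulting symbols (2), set
$$S_j^{(\ell-1)}=S_j^{(\ell)}-\omega^{b_\ell j}y_j^{(\ell)}.\tag{5}$$
Finally, send the $k-m$ corrections and a description of $\mathbf S^{(m)}$ as a common message.

2. *Decoders.* Having decoded the common message, receiver $j$ computes its symbols $y_j^{(\ell)}$ and outputs
$$S_j^{(m)}+\sum_{\ell>m}\omega^{b_\ell j}y_j^{(\ell)}.$$

**Lemma 3.** If $\mathbb Z_k$ has a generating set of size $m$, then all receivers can simultaneously achieve any rate below $C_0(P)/m$.

*Proof.* By (2), the term subtracted in (5) is
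$$x\,\omega^{b_\ell j}+z\,\omega^{(b_\ell+a_\ell)j}+z'\omega^{(b_\ell-a_\ell)j}.$$
It cancels mode $b_\ell$. By (4), it changes only two other modes, both in $\mathcal V_{\ell-1}$. By induction $\mathbf S^{(\ell)}\in\mathcal V_\ell$ for every $\ell\ge m$, so $m$ field elements describe $\mathbf S^{(m)}$. Summing (5) over $\ell$ shows that the decoder's output is $M_j$.

Run many frames, and then send all their common messages with one point-to-point code of rate close to $C_0(P)$ and vanishing maximal error probability. Every receiver can decode it, since all have the same marginal channel. Each receiver obtains any rate below
$$\frac{\log p}{k-m+\big(m\log p+(k-m)\log|\mathcal E|\big)/C_0(P)}.$$
By Dirichlet's theorem $p$ can be taken arbitrarily large, and this expression tends to $C_0(P)/m$. ∎

### B. Sum capacity

**Theorem 1.** For every $k\ge3$ and $P>0$,
$$C(P,K_k^\circ)\le\frac k4\log\Big(1+\frac P{\cos^2(\pi/k)}\Big).\tag{6}$$
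If $k$ is odd, all receivers can simultaneously achieve any rate below $\frac14\log(1+P)$. Hence
$$C(P,K_k^\circ)\ge\frac k4\log(1+P)\qquad\text{and}\qquad\gamma(K_k^\circ)=\frac k2.$$
If $k$ is even, then $C(P,K_k^\circ)\ge kC_0(P)/(4\lceil\log_2k\rceil+10)$.

**Remark 1.** For odd $k$ the two bounds differ by at most $-\frac k2\log\cos(\pi/k)$. Since $-t^{-2}\log\cos t$ increases on $(0,\pi/2)$, this is at most $(9\log2)/(2k)<3.2/k$. Their ratio is at most $1/\cos^2(\pi/k)$, so they are also close at low power.

The proof rests on the following lemma.

**Lemma 4.** If $k$ is odd, $\{0,1\}$ is generating. If $k$ is even, there is a generating set of size at most $4\lceil\log_2k\rceil+10$.

*Proof.* Let $k$ be odd, so that $2$ is a unit. Suppose that the residues $i/2^{t-1}$, $0\le i\le2^{t-1}$, are present. For odd $i<2^t$, the residue $i/2^t$ is the midpoint of the present residues $(i\pm1)/2^t$, with the unit $a=2^{-t}$. By induction all residues $i/2^t$, $0\le i\le2^t$, are obtained. They exhaust $\mathbb Z_k$ once $2^t\ge k$. The even case is in Appendix A. ∎

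*Proof of Theorem 1.* The lower bounds follow from Lemmas 3 and 4. Adjacent receivers have correlation $\rho=\cos(2\pi/k)$. For such a pair, $\mathbf1^TK_{\mathcal S}^{-1}\mathbf1=2/(1+\rho)=1/\cos^2(\pi/k)$. Summing Lemma 1 over the $k$ adjacent pairs counts each rate twice and gives (6). ∎

**Example 1.** For $k=5$, take the order $0,1,3,4,2$, with units $a_3=3$ and $a_4=a_5=4$. Two steps of a frame use the root $\omega^{-1}$, and one uses $\omega^3$. The code thus combines the pentagon with its conjugate, the pentagram. It achieves pre-log $5/2$.

**Remark 2.** At a fixed power, the gain does not need an exactly singular covariance. Fix $p$ and run the same code, with corrections defined by (3), on a channel with $K_z$ near $K_k^\circ$. Each $\mathbf e_j$ acquires the extra term $T(Z_j-\alpha_j(\eta)Z_0-\alpha_j'(\eta)Z_1)\boldsymbol\theta$, whose variance vanishes as $K_z\to K_k^\circ$. For $K_z$ close enough, the corrections therefore have second moments, and hence entropies, bounded in terms of $k$ alone. The frames are i.i.d., so the corrections can be compressed to their entropy. It follows that $\liminf_{K_z\to K_k^\circ}C(P,K_z)\ge\frac k4\log(1+P)$ for odd $k$.

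## V. Linear Codes: Power Gain

### A. A bound for every covariance

We return to an arbitrary correlation matrix $K_z$, with receivers numbered $1,\dots,k$. Let $\kappa\in[0,1]$ be the largest number such that $K_z\succeq\kappa\mathbf1\mathbf1^T$. For nonsingular $K_z$, $1/\kappa=\mathbf1^TK_z^{-1}\mathbf1$ is the power gain of full receiver cooperation.

**Theorem 2.** For every $k$ and every correlation matrix $K_z$, a sum rate $R$ achievable by linear-feedback codes under power $P$ satisfies
$$P\ge\kappa(e^{2R}-1)+(1-\kappa)\,2\sinh R.\tag{7}$$
In particular,
$$C_{\rm lin}(P,K_z)\le\operatorname{arcsinh}(P/2).$$
For every $\kappa$ and $R>0$, the LQG code meets (7) with equality for two receivers with correlation $2\kappa-1$.

**Remark 3.** In this model, linear-feedback codes have pre-log at most two. Since $\operatorname{arcsinh}(P/2)\le P/2$, they never lower the minimum energy per bit. For odd $k$, the midpoint code lowers it by a factor $k/2$ on $K_k^\circ$. By Remark 2, the ratio $C/C_{\rm lin}$ is unbounded at every fixed power, even over nonsingular covariances.

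We use two lemmas. The first is the duality of [5], [7] in the form we need. A bar denotes an average over $i=1,\dots,n$.

**Lemma 5.** For every linear-feedback code of length $n$ there are independent centered Gaussian vectors $U_0,U_1,\dots,U_k\in\mathbb R^n$, with $U_0\sim\mathrm N(0,I)$, such that the following holds. Let $V=\sum_{j=0}^kU_j$, and let $Q_i$ be the conditional covariance matrix of $(U_{1i},\dots,U_{ki})$ given $V^{i-1}$. Then
$$\frac1n\sum_jI(M_j;Y_j^n)\le R_n:=\frac1{2n}\sum_i\log(1+\mathbf1^TQ_i\mathbf1),\qquad \operatorname{tr}(K_z\bar Q)\le\frac1n\sum_i\mathsf EX_i^2.$$

*Proof.* See Appendix B. ∎

Now let $K$ be *any* $k\times k$ correlation matrix, and define
$$s_i=\mathbf1^TQ_i\mathbf1,\qquad d_i=\operatorname{tr}(KQ_i),\qquad \beta_i=\big(\mathbf1^TQ_iKQ_i\mathbf1\big)^{1/2},$$
$$c_i=\frac{s_id_i}{s_i+d_i},\qquad w_i=\frac{4c_i}{(s_i+d_i)(1+c_i)},\qquad u_i=\log(1+c_i).$$
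Set $c_i=w_i=0$ if $s_i+d_i=0$. Note that $4c_i\le s_i+d_i$, so $0\le w_i\le1$.

**Lemma 6.** If $R_n>0$, then $\beta_i\le(s_i+d_i)/2$ for every $i$, and
$$\bar u\ge R_n+\tfrac18\overline{w^2\beta^2},\tag{8}$$
$$\bar d\ge2\sinh R_n+\tfrac12\overline{w^2\beta^2}.\tag{9}$$

*Proof.* We first combine copies of the $k$ vectors $U_j$ into two independent signals. Let $\sigma=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $\sigma'=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The matrices
$$\Gamma_l=\sigma^{\otimes(l-1)}\otimes\sigma'\otimes I_2^{\otimes(k-l)},\qquad l=1,\dots,k,$$
have size $L=2^k$. They are real and symmetric, they anticommute, and they square to $I$. Put $H_j=\sum_l(K^{1/2})_{jl}\Gamma_l$. Then
$$H_jH_l+H_lH_j=2K_{jl}I.\tag{10}$$
Since $K_{jj}=1$, the matrices $\Pi_j^\pm=(I\pm H_j)/2$ are complementary orthogonal projections.

Take $L$ independent copies of $(U_0,\dots,U_k)$. Stack their time-$i$ entries into vectors $\mathbf U_{ji},\mathbf V_i\in\mathbb R^L$, and define
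$$\mathbf A_i^\pm=\sum_{j=1}^k\Pi_j^\pm\mathbf U_{ji},\qquad\text{so that}\qquad \mathbf V_i=\mathbf U_{0i}+\mathbf A_i^++\mathbf A_i^-.$$
For all times $i,i'$,
$$\operatorname{Cov}(\mathbf A_i^+,\mathbf A_{i'}^-)=\sum_j\operatorname{Cov}(U_{ji},U_{ji'})\,\Pi_j^+\Pi_j^-=0.$$
The Gaussian sequences $\mathbf A^+$ and $\mathbf A^-$ are therefore independent, and
$$nLR_n=I(\mathbf A^+,\mathbf A^-;\mathbf V)\le I(\mathbf A^+;\mathbf V\mid\mathbf A^-)+I(\mathbf A^-;\mathbf V\mid\mathbf A^+).\tag{11}$$

Let $\boldsymbol\Sigma_i=\mathbf A_i^++\mathbf A_i^-=\sum_j\mathbf U_{ji}$ and $\mathbf D_i=\mathbf A_i^+-\mathbf A_i^-=\sum_jH_j\mathbf U_{ji}$. Given $\mathbf V^{i-1}$, the cross-covariance of $\mathbf U_{ji}$ and $\mathbf U_{li}$ is $(Q_i)_{jl}I$. By (10) and the symmetry of $Q_i$, the conditional covariances are
$$\operatorname{Cov}(\boldsymbol\Sigma_i)=s_iI,\qquad\operatorname{Cov}(\mathbf D_i)=d_iI,\qquad\operatorname{Cov}(\mathbf D_i,\boldsymbol\Sigma_i)=B_i:=\sum_j(Q_i\mathbf1)_jH_j,$$
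and $B_i^2=\beta_i^2I$. The covariances $(s_i+d_i)I\pm2B_i$ of $\boldsymbol\Sigma_i\pm\mathbf D_i$ are positive semidefinite, so $\beta_i\le(s_i+d_i)/2$.

Put $\alpha=d_i/(s_i+d_i)$, or $\alpha=0$ if $s_i+d_i=0$. The vector
$$\mathbf U_{0i}+\alpha\boldsymbol\Sigma_i\pm(1-\alpha)\mathbf D_i$$
differs from $\mathbf V_i$ by a multiple of $\mathbf A_i^\mp$. Its covariance given $\mathbf V^{i-1}$ is $(1+c_i)I\pm2\alpha(1-\alpha)B_i$. Since conditioning reduces entropy,
$$h(\mathbf V_i\mid\mathbf V^{i-1},\mathbf A^\mp)-h(\mathbf U_{0i})\le\tfrac12\log\det\big((1+c_i)I\pm2\alpha(1-\alpha)B_i\big).$$
The product of the two determinants is $\big((1+c_i)^2(1-w_i^2\beta_i^2/4)\big)^L$. Summing over $i$ and both signs, we obtain from (11)
$$R_n\le\bar u+\tfrac12\overline{\log(1-w^2\beta^2/4)}.$$
This implies (8).

To derive (9), let $v_i=\log(1+s_i)$, so that $\bar v=2R_n$. If $s_i>0$, then $0\le u_i<v_i$ and $d_i=\Psi(u_i,v_i)$, where
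$$\Psi(u,v)=\frac{(e^u-1)(e^v-1)}{e^v-e^u}=\frac{\cosh x-\cosh y}{\sinh y},\qquad x=\frac{v+u}2,\quad y=\frac{v-u}2.$$
In the variables $x$ and $y>0$, direct differentiation gives
$$\Psi_{xx}=\frac{\cosh x}{\sinh y}>0,\qquad\Psi_{xx}\Psi_{yy}-\Psi_{xy}^2=\frac{(\cosh x-\cosh y)^2}{\sinh^4y}\ge0.$$
So $\Psi$ is convex. At $(u,v)=(R_n,2R_n)$ we have $\Psi=2\sinh R_n$ and $\Psi_u=4\cosh^2(R_n/2)\ge4$. The tangent plane at this point gives
$$d_i\ge2\sinh R_n+\Psi_u\,(u_i-R_n)+\Psi_v\,(v_i-2R_n).$$
This also holds if $s_i=0$, because then $u_i=v_i=0$ and $\Psi(t,2t)\to0$ as $t\to0$. Averaging over $i$ and using (8) yields (9). ∎

*Proof of Theorem 2.* Write $K_z=\kappa\mathbf1\mathbf1^T+(1-\kappa)K$ with $K$ a correlation matrix. By Fano's inequality and Lemma 5, $\liminf R_n\ge R$. Jensen's inequality and (9) give
$$\frac1n\sum_i\mathsf EX_i^2\ge\kappa\bar s+(1-\kappa)\bar d\ge\kappa(e^{2R_n}-1)+(1-\kappa)\,2\sinh R_n.$$
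This proves (7). The second bound follows from $e^{2R}-1\ge2\sinh R$.

For equality, take $k=2$ and $a_1=-a_2=e^{R/2}$ in (1). Then $G$ has eigenvalues $(e^{2R}-1)/2$ and $\sinh R$, with eigenvectors $(1,1)^T$ and $(1,-1)^T$. On the same vectors $K_z$ has eigenvalues $2\kappa$ and $2(1-\kappa)$. Hence $\operatorname{tr}(GK_z)$ equals the right side of (7). ∎

### B. The LQG code at low power

Keeping the last term of (9) determines the second-order behavior for every nonsingular covariance.

**Theorem 3.** Let $K_z$ be a nonsingular correlation matrix, and let $\nu$ be the minimum of $\boldsymbol\pi^TK_z\boldsymbol\pi$ over probability vectors $\boldsymbol\pi$. As $P\to0$,
$$C_{\rm lin}(P,K_z)=\frac P2-\frac{\nu P^2}4+O(P^3),$$
with an implied constant depending on $K_z$. The LQG code achieves this expansion.

*Proof.* See Appendix C. ∎

**Remark 4.** Without feedback the expansion is $P/2-P^2/4+O(P^3)$. Linear feedback thus replaces the noise variance in the second-order term by the smallest variance of a convex combination of the noises.

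## VI. Noises of Rank $r$: Pre-Log Gain

We can now give the real counterpart of [1, Theorem 3]. At rank one, a correlation matrix allows at most two distinct noises, so the pre-log is at most two. For $r=k-1$ the bound $k-r+1=2$ is attained by an anti-correlated pair, and for $r=k$ the pre-log is one. The remaining ranks are as follows.

**Theorem 4.** For $2\le r\le k-2$, the maximum of $\gamma(K_z)$ over $k\times k$ correlation matrices of rank $r$ is $(k-r+2)/2$.

*Proof.* For the upper bound, merge receivers with identical noises and add their rates. This leaves at most $k$ distinct unit vectors $\mathbf g_j$, which span $\mathbb R^r$. By Lemma 1, there is a number $C^*=C_0(P)+O(1)$ that bounds the sum rate of every set of receivers with linearly independent vectors.

Let $R_1$ be the largest rate, and extend $\mathbf g_1$ to a basis among the $\mathbf g_j$. The receivers in the basis contribute at most $C^*$. At most $k-r$ receivers remain. At most one of them has $\mathbf g_j=-\mathbf g_1$, and its rate is at most $R_1$. Each of the others has rate at most $\min\{R_1,C^*-R_1\}\le C^*/2$. Since $k-r\ge2$, the remaining receivers contribute at most
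$$R_1+(C^*-R_1)+(k-r-2)C^*/2=(k-r)C^*/2.$$
Hence $\gamma(K_z)\le(k-r+2)/2$.

For achievability, choose an odd $k'\ge k-r+2$. Give $k-r+2$ receivers distinct noises from the channel $K_{k'}^\circ$. Give the other $r-2$ receivers independent noises and rate zero. The covariance has rank $r$. Any two noises of $K_{k'}^\circ$ determine all the others, so the sender can simulate the absent receivers and run the midpoint code. By Theorem 1, each of the $k-r+2$ receivers obtains any rate below $C_0(P)/2$. ∎

## VII. Conclusion

On the real AWGN-BC with unit noise variances, no correlation and no number of receivers lets a linear-feedback code exceed the sum rate of the LQG code for an anti-correlated pair. A gain proportional to $k$ nevertheless survives in the real part of the circulant example of [1] when $k$ is odd. It is available at every power, and the midpoint code achieves it to within $3.2/k$ nats.

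For even $k$, our bounds on the pre-log of $K_k^\circ$ differ by a factor of order $\log k$, and we have not determined its exact value. We also leave open the pre-log of real circulant matrices of higher rank.

## Appendix A: Proof of Lemma 4 for Even $k$

Write $k=2^sk_0$ with $k_0$ odd, and identify $\mathbb Z_k$ with $\mathbb Z_{2^s}\times\mathbb Z_{k_0}$. Let $t=\lceil\log_2k_0\rceil$, and start from
$$\mathcal B=\{-t,\dots,t+4\}\times\{0,1\},$$
which has at most $4t+10$ elements.

Repeat the dyadic argument of the odd case in the second coordinate, using the unit $(1,2^{-i})$ at level $i$. Each level shortens the available interval in the first coordinate by one at each end. After $t$ levels, the generated set contains $\{0,\dots,4\}\times\mathbb Z_{k_0}$.

Let $\mathcal Y$ be the set of integers $y$ for which $\{y\bmod2^s\}\times\mathbb Z_{k_0}$ is generated. Since $(a,1)$ is a unit for odd $a$, the set $\mathcal Y$ contains $y$ whenever it contains $y\pm a$ with $a$ odd. It contains $0,\dots,4$, and hence $2+2^i\mathbb Z$ for $i=\max\{s,2\}$.

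Suppose that $\mathcal Y\supseteq2+2^i\mathbb Z$ with $i\ge2$. Midpoints with $0$ and $4$ give $1+2^{i-1}\mathbb Z$ and $3+2^{i-1}\mathbb Z$. If $i\ge3$, midpoints of $1$ with $3+2^{i-1}\mathbb Z$ give $2+2^{i-2}\mathbb Z$, which contains $2+2^{i-1}\mathbb Z$. So we may decrease $i$ until $i=2$. At that point all odd integers lie in $\mathcal Y$, and therefore all even integers do too. ∎

## Appendix B: Proof of Lemma 5

We use the following form of the sum-capacity theorem for vector broadcast channels without feedback [15]. Suppose that receiver $j$ observes $\xi\in\mathbb R^n$ plus Gaussian noise of covariance $N_j\succ0$, and that $\mathsf E\|\xi\|^2\le E_0$. Then the sum capacity is
$$\max\Big\{\tfrac12\log\det\Big(I+\sum_jS_j\Big):\ S_j\succeq0,\ \sum_j\operatorname{tr}(S_jN_j)\le E_0\Big\}.\tag{12}$$
This is the usual dual multiple access expression after whitening the noises.

Substituting for the past outputs recursively, write the given code as
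$$X^n=\xi(\mathbf M)+\sum_{l=1}^rF_lW_l^n,$$
with strictly lower triangular matrices $F_l$. Its energy is $E_0+\sum_l\|F_l\|_F^2$, where $E_0=\mathsf E\|\xi(\mathbf M)\|^2$. Receiver $j$ observes $\xi(\mathbf M)$ plus independent Gaussian noise of covariance
$$N_j=\sum_l(F_l+g_{jl}I)(F_l+g_{jl}I)^T.$$
Some $g_{jl}$ is nonzero, so $N_j\succ0$.

The rates $I(M_j;Y_j^n)$ are simultaneously achievable on this vector channel. To see this, use independent random codebooks over the message alphabets, apply $\xi$ letter by letter, and let each receiver decode only its own codeword. Their sum is therefore at most (12).

Let $(S_j)$ attain (12), and take $U_j\sim\mathrm N(0,S_j)$. Then $\operatorname{Cov}(V)=I+\sum_jS_j$. By independence,
$$\sum_l\mathsf E\Big\|F_l^TV+\sum_{j\ge1}g_{jl}U_j\Big\|^2=\sum_l\|F_l\|_F^2+\sum_j\operatorname{tr}(S_jN_j)\le\sum_i\mathsf EX_i^2.\tag{13}$$
Now reverse the time order of all the vectors $U_j$. Each coordinate of $F_l^TV$ then depends only on earlier coordinates of $V$. The left side of (13) is consequently at least
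$$\sum_i\sum_l\operatorname{Var}\Big(\sum_{j\ge1}g_{jl}U_{ji}\,\Big|\,V^{i-1}\Big)=\sum_i\operatorname{tr}(K_zQ_i).$$
Finally,
$$\log\det\operatorname{Cov}(V)=\sum_i\log\operatorname{Var}(V_i\mid V^{i-1})=\sum_i\log(1+\mathbf1^TQ_i\mathbf1).\qquad∎$$

## Appendix C: Proof of Theorem 3

*Achievability.* Let $\boldsymbol\pi$ attain $\nu$, and discard the receivers with $\pi_j=0$. In (1), take $a_j=\exp(R\pi_j+\sqrt{-1}\,\varphi_j)$ with fixed phases that are distinct modulo $2\pi$. The sum rate is $R$.

Write $G^{-1}=\Delta+E$, with $\Delta$ diagonal and $E$ zero on the diagonal. Then $(\Delta^{-1})_{jj}=e^{2R\pi_j}-1$. As $R\to0$, the matrix $E$ stays bounded, and $\operatorname{Re}E_{jl}=-\frac12+O(R)$ for $j\ne l$. Hence $G=\Delta^{-1}-\Delta^{-1}E\Delta^{-1}+O(R^3)$, and
$$\operatorname{Re}G=2R\operatorname{diag}(\boldsymbol\pi)+2R^2\boldsymbol\pi\boldsymbol\pi^T+O(R^3).$$
The power is $2R+2\nu R^2+O(R^3)$. Inverting this relation gives the stated expansion.

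*Converse.* Apply Lemmas 5 and 6 with $K=K_z$, and abbreviate $R=R_n$. By (9), $2R\le\bar d\le P+o(1)$, so $R$ is small. It suffices to show that
$$\bar d\ge2R+2\nu R^2-O(R^3),\tag{14}$$
with a constant independent of the code. Since $\nu\le1$, we may assume that $\bar d\le2R+2R^2$.

Let $\lambda>0$ be the least eigenvalue of $K_z$. For $j\ne l$, adding $\pm\lambda$ to the entries $(j,l)$ and $(l,j)$ of $K_z$ gives another correlation matrix. Applying (9) to it yields $\bar d\pm2\lambda\bar Q_{jl}\ge2R$. Hence $|\bar Q_{jl}|\le R^2/\lambda$.

It follows that $\operatorname{tr}\bar Q$, $\bar s$, and $\bar d$ all equal $2R+O(R^2)$. Moreover, $\bar Q\mathbf1$ is within $O(R^2)$ of the nonnegative vector $(\bar Q_{jj})_j$. By convexity of the norm $\mathbf x\mapsto(\mathbf x^TK_z\mathbf x)^{1/2}$ and the definition of $\nu$,
$$\bar\beta\ge2\sqrt\nu\,R-O(R^2).$$

Next, $c_i+c_i/(1+c_i)=2\sinh u_i\ge2u_i$. Together with $\beta_i\le(s_i+d_i)/2$ and $4c_i\le s_i+d_i$, this gives
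$$(1-w_i)\beta_i\le\frac{s_i+d_i}2-\frac{2c_i}{1+c_i}\le s_i+d_i-4u_i.$$
By (8), the average of the right side is at most $\bar s+\bar d-4R=O(R^2)$. Thus $\overline{w\beta}\ge2\sqrt\nu\,R-O(R^2)$, and so $\overline{w^2\beta^2}\ge4\nu R^2-O(R^3)$. Substituting into (9) proves (14). ∎
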